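\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Aggregate Models of Distributed Consensus over Cluster Networks:\\ A First-Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster in a consensus network acts on the other nodes only through its gateways. We ask how small an undirected graph can take the place of the cluster if the slow convergence rates must be kept to relative error $\eta$, however the gateways are connected. Let $k$ be the number of gateways and $\epsilon$ the ratio of the fast time scale to the slow one. Classical aggregation achieves $\eta=O(\epsilon)$ with the gateways alone. We prove that this first-order accuracy is a barrier. When $\eta/\epsilon$ is small and $k$ is large, the number of nodes needed in the worst case lies between $k^{c(\epsilon/\eta)^c}$ and $(k/\eta)^{C\epsilon/\eta^2}$, for absolute constants $c,C>0$. Thus every cluster, of any size, has an aggregate graph of size polynomial in $k$, but the degree of the polynomial must grow with the accuracy. The obstruction is the symmetry of the links: a balanced directed graph with $O(k(\epsilon/\eta)\log(1/\eta))$ nodes always suffices. The lower bound comes from a rigidity property of products of expanders.
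\end{abstract}

\section{INTRODUCTION}
Power grids, sensor networks and robot teams often consist of large, well connected groups joined by a few links. Consensus dynamics on such networks have two time scales \cite{chow}. Each group settles quickly, and the groups then approach one another slowly. It is therefore standard to replace a group by a small aggregate model. One wants this model to be a network again, with nonnegative weights, so that it obeys the maximum principle, can be realized physically, and can be wired to the rest of the system in place of the original group.

Singular perturbation theory gives aggregate networks to leading order for linear \cite{chow,romeres}, nonlinear \cite{biyik} and time-varying \cite{martin} dynamics. Frequency-domain bounds for network-preserving reduction appear in \cite{min}, and \cite{survey} surveys the area. Dutta, Boker and Doan \cite{dutta} bound the consensus rate in terms of the aggregate graph, and stress that the rate is governed by the few nodes that communicate across clusters. More accurate linear models come from higher-order corrections \cite{date} or balanced truncation. These need not have the sign pattern of a network. A change of coordinates can restore a Laplacian \cite{cheng}, but the inputs and outputs then become general linear combinations of nodes rather than links.

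In steady state there is no conflict between size, accuracy and network structure. Kron reduction replaces any cluster exactly by a graph on its $k$ gateways \cite{kron}, and $O(k/\eta^2)$ links suffice for relative error $\eta$ \cite{bss}. It is natural to expect a dynamic counterpart, in which a few extra nodes per gateway buy any prescribed accuracy in the convergence rate. We show that this is false, and we determine what holds in its place.

\textbf{Main contributions}. Let $\epsilon$ measure the separation of the time scales and let $\eta$ be the relative error allowed in the slow rates.
\begin{itemize}
\item For every $D\ge4$ we construct unweighted clusters with $k$ gateways and $N=k^{D/2-o(1)}$ interior nodes that cannot be compressed. Every undirected replacement that predicts the consensus rate with $\eta\le\epsilon/\mathrm{poly}(D)$ has more than $N/2$ nodes (Theorem~\ref{thm:lower}). For $\eta=12\epsilon$ the gateways alone suffice.
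\item Every cluster has an undirected replacement with at most $(k/\eta)^{C\epsilon/\eta^2}$ interior nodes that keeps all slow rates. With balanced directed links, $O(k(\epsilon/\eta)\log(1/\eta))$ nodes suffice (Theorem~\ref{thm:upper}). Neither bound involves the size or the weights of the cluster.
\end{itemize}
In particular, for any fixed order $p>1$, small $\epsilon$ and large $k$, accuracy $\epsilon^p$ costs $k^{\epsilon^{-\Theta(1)}}$ nodes with undirected links, and a number of nodes linear in $k$ with directed links.

\textbf{Technical Approach}. The interior of our hard cluster is a product of $D$ expanders, and each gateway sees two coordinates. The consensus rate determines a few low-frequency moments of any replacement. For this cluster the moments nearly saturate inequalities that hold for all undirected networks. This forces most nodes of the replacement, by mass, to imitate points of the product. Symmetry and expansion then force more than half of the points to be imitated. For the undirected upper bound, we describe an interior node by a few samples of where and when a random walk from it reaches the gateways, and merge nodes with equal descriptions.

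\textbf{Novelty}. Exact positive realizations of a transfer function can be much larger than unconstrained ones \cite{farina}. Our lower bound is of a different kind, since it holds at a constant accuracy for which small positive realizations exist. Nonreversible lifts are known to mix faster than reversible ones \cite{lift}, whereas our separation concerns the number of states. To our knowledge, neither the barrier nor the matching type of upper bound was known. Several ingredients are classical. The first-order model is Kron reduction with lumped masses, as in circuit reduction \cite{ticer}. Sampling random walks to approximate static Schur complements is used in \cite{durfee}, and our variance estimate follows Maurey's empirical method \cite{pisier}. The directed model uses the familiar representation of a delay by a chain of first-order lags.

\section{Problem Formulation}
A \emph{network} has node masses $m_i>0$, link weights $w_{ij}\ge0$, and dynamics
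\begin{equation}\label{eq:dyn}
m_i\dot x_i=\sum_j w_{ij}(x_j-x_i),\qquad\text{that is,}\qquad M\dot x=-Lx .
\end{equation}
It is \emph{undirected} if $w_{ij}=w_{ji}$, and \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. In both cases $\sum_im_ix_i$ is conserved. Undirected networks with unit masses and weights in $\{0,1\}$ are the model of \cite{dutta}. The \emph{rates} $0=\lambda_1,\lambda_2,\ldots$ are the eigenvalues of $M^{-1}L$, ordered by real part, and $\lambda_2$ is the consensus rate. Networks are undirected unless we say otherwise.

A \emph{cluster} $\cC$ is a network with a distinguished set $K$ of $k$ \emph{gateways}, such that every other node has a path to $K$. These other nodes form the \emph{interior}, indicated by the subscript $\circ$. A \emph{surrounding} adds new nodes, undirected links among the gateways and the new nodes, and nonnegative extra masses at the gateways. We write $L^E$ and $M^E$ for the Laplacian and the mass matrix that it adds.

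If the gateways are held at zero, the interior obeys $\dot x_\circ=-Ax_\circ$, where $A=M_\circ^{-1}L_{\circ\circ}$. The \emph{fast time} of the cluster is
\[
\tau=\max_i\,(A^{-1}\one)_i .
\]
It is the largest mean time that the random walk with generator $-M^{-1}L$ needs to reach a gateway. A rate $\lambda_j$ is slow when $\tau\lambda_j$ is small. Section~\ref{sec:conseq} relates this to the separation condition of \cite{dutta}.

\begin{defn}
A cluster $\wt\cC$ with the same gateways as $\cC$ is an \emph{$(\epsilon,\eta)$-equivalent} of $\cC$ if, in every surrounding, the rates obtained with $\cC$ and with $\wt\cC$ satisfy
\begin{equation}\label{eq:equiv}
|\wt\lambda_j-\lambda_j|\le\eta\lambda_j\qquad\text{whenever }\tau\lambda_j\le\epsilon .
\end{equation}
Its \emph{size} is the number of its interior nodes.
\end{defn}
All masses and weights of $\wt\cC$ are free, so it need not arise by grouping nodes of $\cC$. It must work in every surrounding, because it has to be reusable when the external graph changes. Our goal is to find how large it must be.

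Throughout, $0<\epsilon\le1/32$ and $\eta>0$. The constants $c,C$, and those implied by $O(\cdot)$, are absolute. A tilde marks quantities that belong to $\wt\cC$.

\section{Modeling of the Cluster Dynamics}
This section describes a cluster by its response at the gateways, and shows how the response controls the slow rates.

\subsection{Response at the gateways}
For functions on the interior, with scalar or row-vector values, put $\langle f,f'\rangle=\sum_im_i\,f_i\cdot f_i'$ and $\|f\|^2=\langle f,f\rangle$. The operator $A$ is self-adjoint and positive definite. Define
\[
B=-M_\circ^{-1}L_{\circ K},\qquad H=A^{-1}B,
\]
with adjoints $B^*=B^TM_\circ$ and $H^*=H^TM_\circ$. The matrices $B$, $A^{-1}$ and $H$ have nonnegative entries. Moreover $Hv$ is the harmonic extension of $v\in\mathbb R^K$, and $H\one=\one$.

For a $k\times k$ matrix $Q$ and a matrix $F$ with rows $F_g$, $g\in K$, we write
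\[
Q[F]=\tr(F^TQF),\qquad \|F\|_\infty=\max_g|F_g|,
\]
where $|\cdot|$ is the Euclidean norm. The symbol $\preceq$ denotes the order of quadratic forms.

For $\lambda<\lambda_{\min}(A)$, the \emph{response} $Y(\lambda)$ is the Schur complement of $L-\lambda M$ on $K$. Since $B=AH$,
\begin{equation}\label{eq:Y}
Y(\lambda)=L_{KK}-\lambda M_K-B^*(A-\lambda)^{-1}B=Y_0-\lambda Y_1-\lambda^2R(\lambda),
\end{equation}
where
\[
Y_0=L_{KK}-H^*AH,\qquad Y_1=M_K+H^*H,\qquad R(\lambda)=H^*(A-\lambda)^{-1}H .
\]
Here $Y_0$ is the Kron reduction of $L$, and $Y_1$ is Guyan's reduced mass matrix \cite{guyan}. We use the standard fact that eliminating interior nodes by a Schur complement turns a Laplacian with nonnegative weights into another one \cite{kron}. For $0\le\lambda<\lambda_{\min}(A)$, the entries of $R(\lambda)=\sum_{n\ge0}\lambda^nH^*A^{-n-1}H$ are nonnegative and nondecreasing in $\lambda$.

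\noindent\textit{An example}: Join two gateways through one interior node, with unit masses and weights. Then $\tau=1/2$, $Y_0$ is a single link of weight $1/2$, and $Y_1=I+\frac14\one\one^T$. A network on the gateways must have a diagonal mass matrix, and the natural choice is $\diag(Y_1\one)=\frac32I$. If a large mass $m$ is added at each gateway, the true consensus rate is $1/(m+1)$ and the reduced one is $1/(m+3/2)$. The relative error is asymptotic to $\tau\lambda_2$.

The next lemma bounds the effect of this lumping in general.

\begin{lem}\label{lem:lump}
We have $A\succeq\tau^{-1}I$. For all $v\in\mathbb R^K$, with squares taken entrywise,
\begin{equation}\label{eq:lump}
0\le(\diag(Y_1\one)-Y_1)[v]=\langle\one,H(v^2)-(Hv)^2\rangle\le2\tau\,Y_0[v].
\end{equation}
\end{lem}
\begin{proof}
The spectral radius of $A^{-1}$ is at most its largest row sum, which is $\tau$. The equality in \eqref{eq:lump} follows from $H\one=\one$. The function $f=H(v^2)-(Hv)^2$ is nonnegative by Jensen's inequality. Let $u$ equal $Hv$ on the interior and $v$ on $K$. Since $u$ is harmonic, $m_i(Af)_i=\sum_jw_{ij}(u_i-u_j)^2$ at every interior node $i$. Hence $\langle\one,f\rangle=\langle A^{-1}\one,Af\rangle\le2\tau\,u^TLu=2\tau Y_0[v]$.
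\end{proof}

\subsection{From responses to slow rates}
\begin{lem}\label{lem:compare}
Let $0<\chi\le1/3$ and $0<\Lambda<\min\{\lambda_{\min}(A),\lambda_{\min}(\wt A)\}$, where $\lambda_{\min}=\infty$ for an empty interior. Suppose that
\begin{equation}\label{eq:close}
\pm\big(\wt Y(\lambda)-Y(\lambda)\big)\preceq\chi\,(Y_0+\lambda Y_1),\qquad0\le\lambda\le\Lambda .
\end{equation}
Then, in every surrounding, $|\wt\lambda_j-\lambda_j|\le3\chi\lambda_j$ whenever $\lambda_j\le\Lambda/2$.
\end{lem}
\begin{proof}
Pad $Y$ with zeros and put $\cY(\lambda)=Y(\lambda)+L^E-\lambda M^E$. Inertia is additive under Schur complements. This gives the following \emph{counting rule} for $\lambda\le\Lambda$: the number of rates below $\lambda$ is the number of negative eigenvalues of $\cY(\lambda)$, and the multiplicity of $\lambda$ as a rate is the nullity of $\cY(\lambda)$. The same holds for $\wt\cY$.

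Write $\cY(\lambda)=\cY(0)-\lambda Z(\lambda)$. Then $\cY(0)\succeq Y_0$, and $Z(\lambda)=M^E+Y_1+\lambda R(\lambda)\succeq Y_1$ is nondecreasing. With $b=(1+\chi)/(1-\chi)\le1+3\chi\le2$, inequality \eqref{eq:close} gives
\[
\wt\cY(b\lambda_j)\preceq(1+\chi)\cY(\lambda_j),\qquad
\wt\cY(\lambda_j/b)\succeq(1-\chi)\cY(\lambda_j).
\]
The counting rule now yields $\lambda_j/b\le\wt\lambda_j\le b\lambda_j$.
\end{proof}

\subsection{Bounding the fast rates}
A cluster may have arbitrarily fast internal modes. They can be slowed down at little cost.

\begin{lem}\label{lem:cap}
Let $\tau=1$, $\eta\le\epsilon$ and $\theta=36\epsilon/\eta$. Then $\cC$ has an $(\epsilon,\eta/3)$-equivalent $\cC'$ with $\tau'\le2$ and $\frac12I\preceq A'\preceq\theta I$, such that $I-A'/\theta$ has nonnegative entries.
\end{lem}
\begin{proof}
Move the mass of each interior node $i$ to a new leaf, joined to $i$ with weight $\theta m_i$. Then eliminate the old interior by a Schur complement. This keeps $H$, $Y_0$ and $Y_1$, and gives $A'^{-1}=A^{-1}+\theta^{-1}I$. Thus $\tau'=1+1/\theta$ and $I-A'/\theta=\theta(\theta+A)^{-1}$, which imply the stated properties of $A'$.

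Let $0\le\lambda\le2\epsilon$. For corresponding eigenvalues $\mu\ge1$ of $A$ and $\mu'\ge1/2$ of $A'$,
\[
0\le\frac1{\mu'-\lambda}-\frac1{\mu-\lambda}=\frac{1/\theta}{(1-\lambda/\mu)(1-\lambda/\mu')}\le\frac2\theta .
\]
By \eqref{eq:Y}, Lemma~\ref{lem:compare} applies with $\Lambda=2\epsilon$ and $\chi=4\epsilon/\theta=\eta/9$.
\end{proof}

\section{Main results}
We first prove the barrier, and then construct equivalents on both sides of it.

\subsection{Clusters that cannot be aggregated beyond first order}
There is a constant $c_0>0$ such that, for every even $n\ge4$, some $3$-regular graph $X$ on $n$ vertices has second Laplacian eigenvalue at least $c_0$ \cite{bollobas,hoory}. Let $\Omega$ be its vertex set, and let $D\ge4$. The cluster $\cC_{n,D}$ has unit masses and unit weights, and is defined as follows.
\begin{itemize}
\item The interior is the Cartesian power $X^D$. Two points $\omega,\omega'\in\Omega^D$ are adjacent, written $\omega\sim\omega'$, if they differ in one coordinate and are adjacent in $X$ there.
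\item For every two-element set $e\subset\{1,\ldots,D\}$ and every $u\in\Omega^e$ there are two \emph{twin} gateways $(e,u,+)$ and $(e,u,-)$. Each is joined to all $\omega$ whose restriction $\omega_e$ equals $u$.
\end{itemize}
Every interior node is adjacent to $\kappa=D(D-1)$ gateways. The cluster has $N=n^D$ interior nodes, $k=\kappa n^2$ gateways, and fast time $1/\kappa$.

\begin{assump}\label{ass}
The undirected cluster $\wt\cC$ has the same gateways as $\cC=\cC_{n,D}$ and satisfies \eqref{eq:equiv} for $j=2$ in every surrounding. Moreover,
\[
\delta:=\frac\eta\epsilon+\frac kN\le c_1D^{-720},
\]
where $c_1>0$ is a sufficiently small absolute constant.
\end{assump}

In the analysis we divide all masses by $N$ and all weights by $N\kappa$, which does not affect \eqref{eq:equiv}. The interior of $\cC$ then has mass one, $\tau=1$, and $L_{KK}$ is diagonal with trace one. Also $A=I+\mathcal L/\kappa$, where $\mathcal L$ is the Laplacian of $X^D$. For a set $S$ of one or two coordinates, let $\mathcal L_S$ be the Laplacian of $X^S$ and put $A_S=I+\mathcal L_S/\kappa$. Then $I\preceq A_S\preceq2I$. We set $\gamma=\delta^{1/6}$, and write $\mathbf e_u$ for a standard basis row vector.

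The proof rests on two lemmas, which are proved in the Appendix. The first extracts from $\wt\cC$ a generator whose low-order moments resemble those of $\cC$.

\begin{lem}\label{lem:moments}
Under Assumption~\ref{ass}, there are a set $W$ of interior nodes of $\wt\cC$ with total mass $1+O(\gamma)$, a stochastic matrix $\wh H\in\mathbb R^{W\times K}$, and an operator $\wh A$ on $\mathbb R^W$ with the following properties. The operator $\wh A$ is self-adjoint for the masses of $W$, has nonpositive off-diagonal entries, and satisfies $0\preceq\wh A\preceq\gamma^{-1/3}I$. The matrix $\wh A\wh H$ has nonnegative entries. For every $F$ whose rows agree on twins,
\begin{align}
\|\wh A\one-\one\|&=O(\gamma^{1/3}),\label{eq:m0}\\
\|\wh HF\|^2&=\|HF\|^2+O(\gamma)\|F\|_\infty^2,\label{eq:m1}\\
\langle\wh HF,\wh A\wh HF\rangle&\ge\langle HF,AHF\rangle-O(\gamma^{1/3})\|F\|_\infty^2.\label{eq:m2}
\end{align}
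\end{lem}

The second lemma labels the nodes of $W$ by points of $\Omega^D$, so that any two coordinates of the label move almost as they do in $X^D$.

\begin{lem}\label{lem:labels}
Under Assumption~\ref{ass}, there is a map $\ell:W\to\Omega^D$ with the following property. For $|S|\in\{1,2\}$, let $E_S\in\mathbb R^{W\times\Omega^S}$ have rows $\mathbf e_{\ell(i)_S}$. Then
\[
\|e^{-t\wh A}E_S-E_Se^{-tA_S}\|=O(D^2\gamma^{1/12}),\qquad0\le t\le1 .
\]
\end{lem}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass}, the cluster $\wt\cC$ has more than $N/2$ interior nodes.
\end{thm}

\begin{remark}
1. Only the consensus rate $\lambda_2$ has to be reproduced. The condition on the accuracy involves only the ratio $\eta/\epsilon$, so a wider separation of the time scales does not remove the barrier.\\
2. The range of $B$ is spanned by the functions of two coordinates. It is invariant under $A$ and has dimension at most $k/2$. Hence $\cC_{n,D}$ has an exact linear model with at most $k/2$ interior states, and the theorem cannot be explained by Hankel singular values.\\
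3. For fixed $D$ and $n\to\infty$ the bound is $k^{D/2-o(1)}$. For $n=4$ and large $D$ it is $e^{\Omega(\sqrt k)}$, at accuracy $\eta=\epsilon/\mathrm{poly}(k)$.
\end{remark}

\begin{proof}
Let $t=D\gamma^{1/24}=D\delta^{1/144}\le1$ and $Q=e^{-t\wh A}$. The entries of $Q$ are nonnegative, and $m_iQ_{ij}=m_jQ_{ji}$. By Lemma~\ref{lem:labels}, the matrices $\Delta^S=QE_S-E_Se^{-tA_S}$ satisfy $\|\Delta^S\|=O(t^2)$. Therefore $\sum_im_i|\Delta_i^S|=O(t^2)$.

Fix $i\in W$, and let $\omega'\sim\ell(i)$ differ from $\ell(i)$ in coordinate $a$. An entry of $e^{-tA_S}$ between adjacent points of $X^S$ equals $t/\kappa+O(t^2)$. So for every $S\ni a$ with $|S|\le2$,
\begin{equation}\label{eq:marg}
\sum_{j:\ \ell(j)_S=\omega'_S}Q_{ij}=\frac t\kappa+O\big(t^2+|\Delta^S_i|\big).
\end{equation}
Subtracting \eqref{eq:marg} for $S=\{a,b\}$ from \eqref{eq:marg} for $S=\{a\}$ bounds the total weight of those $j$ whose label agrees with $\omega'$ in coordinate $a$ but not in coordinate $b$. A union bound over $b\ne a$ gives
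\[
\sum_{j:\ \ell(j)=\omega'}Q_{ij}=\frac t\kappa+O\Big(Dt^2+D|\Delta_i^{\{a\}}|+\sum_{b\ne a}|\Delta_i^{\{a,b\}}|\Big).
\]
Define
\[
\pi(\omega)=\sum_{\ell(i)=\omega}m_i,\qquad
J(\omega,\omega')=\sum_{\ell(i)=\omega}\ \sum_{\ell(j)=\omega'}m_iQ_{ij}.
\]
Multiplying the last estimate by $m_i$, and summing over $i$ and over the $3D$ neighbors of $\ell(i)$, we obtain
\[
\sum_\omega\sum_{\omega'\sim\omega}\Big|J(\omega,\omega')-\frac t\kappa\pi(\omega)\Big|=O(D^2t^2).
\]
The matrix $J$ is symmetric. Hence, summing over the edges of $X^D$,
\begin{equation}\label{eq:grad}
\sum_{\omega\sim\omega'}|\pi(\omega)-\pi(\omega')|=O(D^4t)=O(D^5\delta^{1/144})=O(c_1^{1/144}).
\end{equation}

Suppose that $|W|\le N/2$. Then every level set $\{\pi>s\}$, $s\ge0$, has at most $N/2$ points. The graphs $X^D$ and $X$ have the same second Laplacian eigenvalue, so at least $\frac{c_0}2|\{\pi>s\}|$ edges leave this set. Integrating over $s$ shows that the left side of \eqref{eq:grad} is at least $\frac{c_0}2\sum_\omega\pi(\omega)\ge c_0/4$. This is a contradiction when $c_1$ is small.
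\end{proof}

\subsection{Aggregate models whose size depends only on the gateways}
\begin{thm}\label{thm:upper}
Let $\cC$ be any undirected cluster with $k$ gateways, and let $0<\eta\le\epsilon$.
\begin{enumerate}
\item[(i)] The network on $K$ with Laplacian $Y_0$ and mass matrix $\diag(Y_1\one)$ is an $(\epsilon,12\epsilon)$-equivalent of $\cC$.
\item[(ii)] $\cC$ has an undirected $(\epsilon,\eta)$-equivalent of size at most $(k/\eta)^{C\epsilon/\eta^2}$.
\item[(iii)] $\cC$ has a balanced directed $(\epsilon,\eta)$-equivalent of size at most $Ck(\epsilon/\eta)\log(1/\eta)$. The rates $\wt\lambda_j$ that appear in \eqref{eq:equiv} are real.
\end{enumerate}
\end{thm}

\begin{remark}
The model in (i) is classical, and we include it to locate the barrier. Part (ii) shows that the type of growth in Theorem~\ref{thm:lower} is the true one. Part (iii) shows that this growth is caused by symmetry, since nonnegative weights and conservation of the average are compatible with linear size.
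\end{remark}

\begin{proof}
Rescale time so that $\tau=1$.

\emph{Part (i).} Here $\wt Y(\lambda)-Y(\lambda)=-\lambda(\diag(Y_1\one)-Y_1)+\lambda^2R(\lambda)$. By Lemma~\ref{lem:lump}, this lies between $-2\lambda Y_0$ and $\frac{\lambda^2}{1-\lambda}Y_1$. Apply Lemma~\ref{lem:compare} with $\Lambda=2\epsilon$ and $\chi=4\epsilon$.

For the other parts, replace $\cC$ by the cluster of Lemma~\ref{lem:cap} and drop the primes. Now $\tau\le2$ and $\frac12I\preceq A\preceq\theta I$, and the rates of interest are at most $(1+\eta/3)\epsilon\le1/16$. It suffices to obtain the conclusion of Lemma~\ref{lem:compare} with $\Lambda=1/8$ and $\chi=\eta/9$, since two relative errors of $\eta/3$ combine to at most $\eta$.

\emph{Part (ii).} Start the random walk at an interior node $i$. Let $T$ be the time at which it reaches $K$, and $\xi$ the gateway that it reaches. The pair $(T,\xi)$ has density $(e^{-tA}B)_{ig}$ at $(t,g)$. In particular $\E_iT^n=n!\,(A^{-n}\one)_i\le n!\,2^n$, so $\E_ie^{T/3}\le3$.

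Fix an integer $q\ge1$ and put $\bar T=\min\{\lfloor qT\rfloor/q,\,q\}$. Then $0\le T-\bar T\le(1+T^2)/q$. The \emph{signature} $\sigma_i$ consists of $q$ independent copies $(\bar T_l,\xi_l)$ of $(\bar T,\xi)$. Let $p_i$ be its law, and take the signatures of different nodes to be independent.

The interior nodes of $\wt\cC$ are the signatures that can occur. There are at most $(k(q^2+1))^q$ of them. Keep the masses of the gateways and the links among them. For $\sigma\ne\sigma'$ and $g\in K$, set
\[
\wt m_\sigma=\sum_im_ip_i(\sigma),\qquad
\wt w_{\sigma g}=\sum_iw_{ig}p_i(\sigma),\qquad
\wt w_{\sigma\sigma'}=\sum_{i\ne j}w_{ij}p_i(\sigma)p_j(\sigma'),
\]
where $i,j$ range over the interior. For a function $f$ on $\wt\cC$, let $f^\sharp$ be the random function on $\cC$ that equals $f$ on $K$ and $f(\sigma_i)$ at $i$. By construction,
\begin{equation}\label{eq:pull}
f^T(\wt L-\lambda\wt M)f=\E\,(f^\sharp)^T(L-\lambda M)f^\sharp\qquad\text{for all }\lambda .
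\end{equation}
Taking $f=0$ on $K$ shows that $\wt A\succeq\frac12I$.

Let $0\le\lambda\le1/8$ and $v\in\mathbb R^K$. Among functions equal to $v$ on $K$, the form $L-\lambda M$ has minimum $Y(\lambda)[v]$. The minimizer has interior values $u_i=((A-\lambda)^{-1}Bv)_i=\E_i[e^{\lambda T}v_\xi]$. Hence, for every $f$ equal to $v$ on $K$, equation \eqref{eq:pull} gives
\begin{equation}\label{eq:galerkin}
0\le\wt Y(\lambda)[v]-Y(\lambda)[v]\le\E\langle f^\sharp-u,(A-\lambda)(f^\sharp-u)\rangle\le\theta\,\E\|f^\sharp-u\|^2 .
\end{equation}
Choose $f(\sigma)=\frac1q\sum_{l=1}^qe^{\lambda\bar T_l}v_{\xi_l}$. Separating the sampling error from the rounding error,
\begin{align*}
\E(f_i^\sharp-u_i)^2
&\le\frac2q\Var_i(e^{\lambda T}v_\xi)+2\,\E_i\big[(e^{\lambda T}-e^{\lambda\bar T})^2v_\xi^2\big]\\
&\le\frac4q\Var_i(v_\xi)+\frac{6\lambda^2}q\,\E_i[\Phi(T)v_\xi^2],
\qquad\Phi(t)=(1+t^2)^2e^{t/4}.
\end{align*}
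Lemma~\ref{lem:lump} gives $\sum_im_i\Var_i(v_\xi)\le4Y_0[v]$. For the second term, use that $A$ is self-adjoint and that $e^{-tA}A\one$ is the density of $T$:
\[
\sum_im_i\E_i[\Phi(T)v_\xi^2]=\int_0^\infty\Phi(t)\,\langle e^{-tA}A\one,H(v^2)\rangle\,dt
=\sum_im_i\,(H(v^2))_i\,\E_i\Phi(T).
\]
Since $\E_i\Phi(T)=O(1)$, Lemma~\ref{lem:lump} bounds this by $C(Y_1+4Y_0)[v]$. The right side of \eqref{eq:galerkin} is therefore $O(\theta/q)(Y_0+\lambda Y_1)[v]$. So \eqref{eq:close} holds for some $q=O(\theta/\eta)=O(\epsilon/\eta^2)$, which proves (ii).

\emph{Part (iii).} Put $P=I-A/\theta$ and $\Gamma_n=H^*AP^{n-1}H=B^*P^{n-1}H$. The matrices $\Gamma_n$ and $\Gamma_n-\Gamma_{n+1}=B^*P^{n-1}B/\theta$ are symmetric with nonnegative entries. To each gateway $g=(g,0)$ attach a chain of nodes $(g,1),\ldots,(g,q)$ with
\[
\dot x_{(g,n)}=\theta\,(x_{(g,n-1)}-x_{(g,n)}),\qquad\wt m_{(g,n)}=(\Gamma_n\one)_g/\theta .
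\]
Keep the masses of the gateways and the links among them. In its equation \eqref{eq:dyn}, a gateway $g'$ gives the node $(g,n)$ the weight $(\Gamma_n-\Gamma_{n+1})_{g'g}$ if $n<q$, and $(\Gamma_q)_{g'g}$ if $n=q$. Nodes of zero mass have no links and are omitted.

By telescoping, the incoming and the outgoing weights of $(g,n)$ both sum to $(\Gamma_n\one)_g$. The new incoming and outgoing weights of $g$ both sum to $(\Gamma_1\one)_g=(B^*\one)_g$. Thus the network is balanced and $\wt L_{KK}=L_{KK}$.

Eliminating the chains from $\wt L-\lambda\wt M$ amounts to setting $x_{(g,n)}=z^nx_g$, with $z=\theta/(\theta-\lambda)$. Summation by parts gives
\[
\wt Y(\lambda)=Y_0-\lambda M_K-\sum_{n=1}^q(z^n-z^{n-1})\Gamma_n=Y_0-\lambda M_K-H^*\psi(A)H,
\]
where
\[
\psi=\varphi\,(1-\rho^q),\qquad\varphi(\mu)=\frac{\lambda\mu}{\mu-\lambda},\qquad\rho(\mu)=\frac{\theta-\mu}{\theta-\lambda}.
\]
The response $Y(\lambda)$ is the same expression with $\varphi$ in place of $\psi$. For $\mu\in[1/2,\theta]$ and complex $\lambda$ with $\re\lambda\le1/8$, we have $|\rho|\le e^{-1/(3\theta)}$. We can thus choose $q=O(\theta\log(1/\eta))$ so that $3q\theta|\rho|^{q-1}\le\eta/12$ throughout this range. On $[0,1/8]$ this gives $|\psi-\varphi|\le\eta\lambda/9$, and \eqref{eq:close} follows.

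It remains to check the counting rule for the directed network. We have
\[
\im\varphi=\frac{\mu^2\im\lambda}{|\mu-\lambda|^2},\qquad
|\im(\rho^q)|\le q|\rho|^{q-1}\frac{\theta|\im\lambda|}{|\theta-\lambda|^2}.
\]
Both $|\lambda|$ and $|\mu-\lambda|$ are at most $|\theta-\lambda|$. Hence
\[
|\im(\varphi\rho^q)|\le\big(|\rho|^q+2q\theta|\rho|^{q-1}\big)|\im\varphi|\le\tfrac12|\im\varphi| .
\]
So $\im\psi$ has the sign of $\im\lambda$. Letting $\im\lambda\to0$ shows also that $\partial\psi/\partial\lambda\ge0$ for real $\lambda\le1/8$.

All masses are positive, so $\wt\cY(\lambda)$ is nonsingular for nonreal $\lambda$ with $\re\lambda\le1/8$. For real $\lambda\le1/8$ it is symmetric with a negative definite derivative, and $\wt\cY(0)\succeq0$. Each of its eigenvalue branches therefore has at most one zero, which is simple and nonnegative. Finally, $\det(\wt L-\lambda\wt M)$ is $\det\wt\cY(\lambda)$ times a positive constant and a power of $\theta-\lambda$. Thus all rates with real part at most $1/8$ are real and obey the counting rule, and the proof of Lemma~\ref{lem:compare} applies.
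\end{proof}

\section{Consequences for cluster networks}\label{sec:conseq}
We now express $\epsilon$ through the usual graph parameters, and then combine the two theorems.

\subsection{Dense clusters with sparse external links}
Consider the connected, unit-mass network of \cite{dutta}. It has $r\ge2$ connected clusters, with sizes between $N_{\min}$ and $N_{\max}$ and algebraic connectivities at least $\sigma_2^I$. Let $L_{\rm agg}$ be the $r\times r$ Laplacian obtained by contracting each cluster to a point. Take the endpoints of the external links as gateways, the union of the clusters as $\cC$, and the external links as the surrounding.

By the maximum principle, $(L_{\circ\circ}^{-1})_{ij}\le(L_{\circ\circ}^{-1})_{ii}$. The right side is the effective resistance from $i$ to the gateways of its cluster, which is at most $2/\sigma_2^I$. So $\tau\le2N_{\max}/\sigma_2^I$. Testing with vectors that are constant on clusters gives $\lambda_r\le\|L_{\rm agg}\|/N_{\min}$, in the spectral norm. Therefore
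\[
\tau\lambda_r\le\epsilon:=\frac{2N_{\max}\|L_{\rm agg}\|}{N_{\min}\,\sigma_2^I}.
\]
This is the quantity that Assumption~2 of \cite{dutta} bounds by $\lambda_2(L_{\rm agg})/\|L_{\rm agg}\|$. Whenever it is at most $1/32$, Theorem~\ref{thm:upper} applies to all $r$ slow rates.

\subsection{The price of higher accuracy}
Let $n^*(k,\epsilon,\eta)$ be the least integer such that every undirected cluster with at most $k$ gateways has an undirected $(\epsilon,\eta)$-equivalent of at most that size.

\begin{cor}
If $\eta\ge12\epsilon$, then $n^*=0$. If $\eta\le c\epsilon$, then
\[
c\Big(\frac\epsilon\eta\Big)^{1/720}\le\liminf_{k\to\infty}\frac{\log n^*}{\log k}\le\limsup_{k\to\infty}\frac{\log n^*}{\log k}\le\frac{C\epsilon}{\eta^2}.
\]
\end{cor}
\begin{proof}
The upper bounds are parts (i) and (ii) of Theorem~\ref{thm:upper}. For the lower bound, take $D=\lfloor(c_1\epsilon/(2\eta))^{1/720}\rfloor\ge4$, and let $n$ be the largest even integer with $D(D-1)n^2\le k$. As $k\to\infty$, we have $k/n^D\to0$ and $\log(n^D)/\log k\to D/2$. Apply Theorem~\ref{thm:lower}.
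\end{proof}

For $\eta=\epsilon^p$ with $p>1$ fixed, both bounds on the degree are positive powers of $1/\epsilon$. The two powers do not match. We have not optimized the constant $720$, and the exact power remains open.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:moments}}
\begin{proof}
For the normalized cluster $\cC$ we have $Y_0[F]\le\|F\|_\infty^2$, $Y_1[\one]=1+k/N$, and $R(\lambda)[\one]=1/(1-\lambda)$.

\emph{Step 1: the consensus rate determines the moments.} Fix a nonempty set $U\subseteq K$ and a number $0<\lambda<\epsilon$. Put $y=Y(\lambda)[\one_U]$, with positive and negative parts $y^+$ and $y^-$. Consider the following surrounding. It has one new node $o$ of mass $\Theta$. Links of weight $\Theta$ join $o$ to every gateway outside $U$, and join all pairs in $U$. One gateway of $U$ receives the extra mass $y^+/\lambda$ and a link of weight $y^-$ to $o$.

As $\Theta\to\infty$, the consensus rate tends to the least Rayleigh quotient among functions that are constant on $U$ and vanish on $(K\setminus U)\cup\{o\}$. Eliminating the interior from this constrained problem, at a value $\lambda'$, leaves the scalar
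\[
Y(\lambda')[\one_U]+y^--\lambda'y^+/\lambda .
\]
It vanishes at $\lambda'=\lambda<\lambda_{\min}(A)$, so the limit for $\cC$ is $\lambda$. By Assumption~\ref{ass}, the limit $\wt\lambda$ for $\wt\cC$ satisfies $|\wt\lambda-\lambda|\le\eta\lambda$.

Always $\wt\lambda\le\lambda_{\min}(\wt A)$, so letting $\lambda\uparrow\epsilon$ gives $\lambda_{\min}(\wt A)\ge(1-\eta)\epsilon$. For $\lambda\le\epsilon/2$ we thus have $\wt\lambda<\lambda_{\min}(\wt A)$, and the corresponding scalar for $\wt\cC$ vanishes at $\wt\lambda$. That is,
\begin{equation}\label{eq:probe}
\wt Y(\wt\lambda)[\one_U]=(1+O(\eta))\,Y(\lambda)[\one_U],\qquad|\wt\lambda-\lambda|\le\eta\lambda .
\end{equation}

Let $s=\gamma^3\epsilon$, so that $s+\eta/s=O(\gamma^3)$. We insert the expansion \eqref{eq:Y} into \eqref{eq:probe}. First take $U=K$, for which $Y_0[\one]=\wt Y_0[\one]=0$. Letting $\lambda\to0$ gives $\wt Y_1[\one]=Y_1[\one]+O(\eta)$. Taking $\lambda=2s$ then gives $\wt R(\wt\lambda)[\one]=1+O(s+\eta/s)$. By positivity and monotonicity of $\wt R$,
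\begin{equation}\label{eq:R}
\wt R(\lambda')[\one_U]\le1+O(\gamma^3)\qquad\text{for all }U\subseteq K\text{ and }0\le\lambda'\le3s/2 .
\end{equation}
For general $U$, letting $\lambda\to0$ gives $\wt Y_0[\one_U]=Y_0[\one_U]+O(\eta)$. Taking $\lambda=s$ and using \eqref{eq:R} then gives $\wt Y_1[\one_U]=Y_1[\one_U]+O(s+\eta/s)$.

Let $\Delta$ be either of the symmetric matrices $\wt Y_0-Y_0$ and $\wt Y_1-Y_1$. We have shown that $\Delta[\one_U]=O(\gamma^3)$ for all $U$. By polarization, $\one_U^T\Delta\one_{U'}=O(\gamma^3)$ for disjoint $U,U'$. Two sign vectors are constant on the cells of a partition into at most four sets, so $v^T\Delta v'=O(\gamma^3)$ for all $v,v'\in\{\pm1\}^K$. Grothendieck's inequality (see \cite{alon}) gives $|\Delta[F]|\le2\|F\|_\infty^2\max_{v,v'\in\{\pm1\}^K}|v^T\Delta v'|$ for matrices $F$ with any number of columns. Hence
\begin{equation}\label{eq:groth}
|(\wt Y_0-Y_0)[F]|+|(\wt Y_1-Y_1)[F]|=O(\gamma^3)\|F\|_\infty^2 .
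\end{equation}

\emph{Step 2: removing the nodes that distinguish twins.} Let $G$ have one column for each pair of twins, equal to $+1$ and $-1$ on the two twins and to zero elsewhere. Its rows are unit vectors, and $|G_g-G_{g'}|^2\ge2$ for $g\ne g'$. Since $BG=0$, we have $Y_0[G]=1$ and $Y_1[G]=k/N$. By \eqref{eq:groth},
\[
\tr\wt M_K+\|\wt HG\|^2=\wt Y_1[G]=O(\gamma^3).
\]
Let $W$ be the set of interior nodes $i$ of $\wt\cC$ with $|(\wt HG)_i|\le\gamma$, and let $\wh H$ consist of the corresponding rows of $\wt H$. All other nodes, including the gateways, have total mass $O(\gamma)$. The total mass of $\wt\cC$ is $\wt Y_1[\one]$, so $W$ has mass $1+O(\gamma)$. Since $|(\wt HF)_i|\le\|F\|_\infty$ for every $i$, equation \eqref{eq:groth} also gives \eqref{eq:m1}.

Eliminate the interior nodes outside $W$ from $\wt L$ by a Schur complement, and keep the masses on $W$. We mark the resulting cluster with a bar. Its Kron reduction is still $\wt Y_0$, and its harmonic extension is $\wh H$. The matrix $\bar L_{\circ\circ}^{-1}$ is a principal submatrix of the nonnegative matrix $\wt L_{\circ\circ}^{-1}$. So \eqref{eq:R} yields
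\[
\langle\one,\bar A^{-1}\one\rangle\le\wt R(0)[\one]\le1+O(\gamma^3).
\]
Let $w_\circ=\langle\one,\bar A\one\rangle$ be the total weight between $W$ and $K$, and let $w_K$ be the total weight of the links inside $K$. Then
\[
1+O(\gamma^3)=\wt Y_0[G]=\sum_{i\in W,\,g\in K}\bar w_{ig}\big(1-G_g\cdot(\wh HG)_i\big)+\sum_{\{g,g'\}}\bar w_{gg'}|G_g-G_{g'}|^2\ge(1-\gamma)w_\circ+2w_K .
\]
Let $\nu$ be the spectral measure of $\bar A$ at $\one$. Its total mass is $1+O(\gamma)$. The last two estimates give
\begin{equation}\label{eq:nu}
2w_K+\int\frac{(\mu-1)^2}\mu\,d\nu(\mu)=2w_K+w_\circ-2\|\one\|^2+\langle\one,\bar A^{-1}\one\rangle=O(\gamma).
\end{equation}

Now let the rows of $F$ agree on twins, and obtain $F^-$ by changing their sign on the gateways $(e,u,-)$. As $BF^-=0$ and $L_{KK}$ is diagonal, $Y_0[F^-]-Y_0[F]=\langle HF,AHF\rangle$. On the other hand, $\wt Y_0=\bar L_{KK}-\wh H^*\bar A\wh H$ implies
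\[
\wt Y_0[F^-]-\wt Y_0[F]\le\langle\wh HF,\bar A\wh HF\rangle+4w_K\|F\|_\infty^2 .
\]
By \eqref{eq:groth} and \eqref{eq:nu},
\begin{equation}\label{eq:energy}
\langle\wh HF,\bar A\wh HF\rangle\ge\langle HF,AHF\rangle-O(\gamma)\|F\|_\infty^2 .
\end{equation}

\emph{Step 3: removing high frequencies.} Let $\vartheta=\gamma^{-1/3}$ and
\[
\wh A=\vartheta\bar A(\vartheta+\bar A)^{-1}=\vartheta I-\vartheta^2(\vartheta+\bar A)^{-1}.
\]
This operator is self-adjoint, lies between $0$ and $\vartheta I$, and has nonpositive off-diagonal entries. Also $\wh A\wh H=\vartheta(\vartheta+\bar A)^{-1}\bar B$ is nonnegative. For $\wh\mu=\vartheta\mu/(\vartheta+\mu)$ we have
\[
|\wh\mu-1|\le\sqrt{\vartheta/\mu}\,|\mu-1|+\frac1\vartheta,\qquad
\mu-\wh\mu=\frac{\mu^2}{\vartheta+\mu}\le\frac{2(\mu-1)^2}\mu+\frac2\vartheta .
\]
The first bound and \eqref{eq:nu} give \eqref{eq:m0}. The matrix $\wh H^*(\bar A-\wh A)\wh H=\bar B^*(\vartheta+\bar A)^{-1}\bar B$ has nonnegative entries. Their sum is $\int(\mu-\wh\mu)\,d\nu$, which is $O(\gamma^{1/3})$ by the second bound. Its quadratic form at $F$ is therefore $O(\gamma^{1/3})\|F\|_\infty^2$. Together with \eqref{eq:energy}, this proves \eqref{eq:m2}.
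\end{proof}

\subsection{Proof of Lemma \ref{lem:labels}}
\begin{proof}
Put $\zeta=D^2\gamma^{1/6}\le1$. Let $c_S=D/2$ if $|S|=1$, and $c_S=\kappa/2$ if $|S|=2$. Define $F_S\in\mathbb R^{K\times\Omega^S}$ by letting its row at $(e,u,\pm)$ be $c_S\mathbf e_{u_S}$ if $S\subseteq e$, and zero otherwise.

In $\cC$, the row of $BF_S$ at $\omega$ is $\mathbf e_{\omega_S}$. By the product structure, $A(BF_S)=(BF_S)A_S$, so $HF_SA_S=BF_S$. It follows that
\[
\|HF_SA_S\|^2=1,\qquad\langle HF_SA_S^{1/2},AHF_SA_S^{1/2}\rangle=1,\qquad H(F_S\one-\one)=0 .
\]
The three test matrices $F_SA_S$, $F_SA_S^{1/2}$ and $F_S\one-\one$ agree on twins, and their rows have norm at most $D^2$.

On $W$ define
\[
\phi^S=\wh HF_SA_S,\qquad\beta^S=\wh A\wh HF_S .
\]
The entries of $\beta^S$ are nonnegative. We omit the superscript while $S$ is fixed. Lemma~\ref{lem:moments}, applied to the three test matrices, gives
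\begin{gather*}
\|\phi\|^2=1+O(\zeta),\qquad\langle\beta,\phi\rangle\ge1-O(\zeta),\\
\|\beta\one-\one\|\le\gamma^{-1/3}\|\wh H(F_S\one-\one)\|+\|\wh A\one-\one\|=O(\zeta).
\end{gather*}
Because $\beta$ is nonnegative,
\[
1-O(\zeta)\le2\langle\beta,\phi\rangle-\|\phi\|^2\le\|\beta\|^2\le\|\beta\one\|^2\le1+O(\zeta).
\]
Each inequality in this chain is thus tight up to $O(\zeta)$. In particular,
\begin{equation}\label{eq:tight}
\|\beta-\phi\|^2=O(\zeta),\qquad\|\beta\one\|^2-\|\beta\|^2=O(\zeta).
\end{equation}

Let $s_i$ be the sum of the row $\beta_i$, let $b_i$ be its largest entry, and let $\ell_S(i)\in\Omega^S$ be a position of that entry. Since $|\beta_i|^2\le b_is_i$, we have $(s_i-b_i)^2\le s_i^2-|\beta_i|^2$. Also $|\beta_i-\mathbf e_{\ell_S(i)}|\le2(s_i-b_i)+|s_i-1|$. So \eqref{eq:tight} implies
\begin{equation}\label{eq:point}
\sum_im_i\,|\beta^S_i-\mathbf e_{\ell_S(i)}|^2=O(\zeta).
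\end{equation}

Define $\ell(i)=(\ell_{\{1\}}(i),\ldots,\ell_{\{D\}}(i))$. We check that the pair labels mostly agree with $\ell$. The definition of $F_S$ and the nonnegativity of $\wh A\wh H$ give $\beta_i^{\{a,b\}}(u,u')\le D\,\beta_i^{\{a\}}(u)$. If $\ell_{\{a,b\}}(i)=(u,u')$ with $u\ne\ell_{\{a\}}(i)$, it follows that
\[
1\le|\beta_i^{\{a,b\}}-\mathbf e_{\ell_{\{a,b\}}(i)}|+D\,|\beta_i^{\{a\}}-\mathbf e_{\ell_{\{a\}}(i)}| .
\]
By \eqref{eq:point}, such nodes have total mass $O(D^2\zeta)$. The same holds with $a$ and $b$ exchanged. Combining this with \eqref{eq:tight} and \eqref{eq:point}, we get $\|\phi^S-E_S\|=O(D\sqrt\zeta)$ for every $S$.

Finally, $\wh A\phi-\phi A_S=(\beta-\phi)A_S$ has norm $O(\sqrt\zeta)$, and
\[
e^{-t\wh A}\phi-\phi\,e^{-tA_S}=-\int_0^te^{-t'\wh A}\,(\wh A\phi-\phi A_S)\,e^{-(t-t')A_S}\,dt' .
\]
Both semigroups are contractions, so the left side has norm $O(\sqrt\zeta)$ for $t\le1$. Replacing $\phi$ by $E_S$ changes it by $O(D\sqrt\zeta)=O(D^2\gamma^{1/12})$, which proves the lemma.
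\end{proof}

\begin{thebibliography}{99}
\bibitem{chow} J. H. Chow and P. V. Kokotovi\'c, ``Time scale modeling of sparse dynamic networks,'' \emph{IEEE Trans. Automat. Control}, vol. 30, 1985.
\bibitem{romeres} D. Romeres, F. D\"orfler and F. Bullo, ``Novel results on slow coherency in consensus and power networks,'' in \emph{Proc. European Control Conference}, 2013.
\bibitem{biyik} E. B{\i}y{\i}k and M. Arcak, ``Area aggregation and time-scale modeling for sparse nonlinear networks,'' \emph{Systems Control Lett.}, vol. 57, 2008.
\bibitem{martin} S. Martin, I.-C. Mor\u{a}rescu and D. Ne\v{s}i\'c, ``Time scale modeling for consensus in sparse directed networks with time-varying topologies,'' in \emph{Proc. IEEE CDC}, 2016.
\bibitem{min} H. Min and E. Mallada, ``Learning coherent clusters in weakly-connected network systems,'' arXiv:2211.15301, 2022.
\bibitem{survey} X. Cheng and J. M. A. Scherpen, ``Model reduction methods for complex network systems,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 4, 2021.
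\bibitem{dutta} A. Dutta, A. M. Boker and T. T. Doan, ``Convergence rates of distributed consensus over cluster networks: A two-time-scale approach,'' arXiv:2104.07781, 2021.
\bibitem{date} R. A. Date and J. H. Chow, ``Aggregation properties of linearized two-time-scale power networks,'' \emph{IEEE Trans. Circuits Syst.}, vol. 38, 1991.
\bibitem{cheng} X. Cheng, J. M. A. Scherpen and B. Besselink, ``Balanced truncation of networked linear passive systems,'' \emph{Automatica}, vol. 104, 2019.
\bibitem{kron} F. D\"orfler and F. Bullo, ``Kron reduction of graphs with applications to electrical networks,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 60, 2013.
\bibitem{bss} J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{farina} L. Benvenuti and L. Farina, ``A tutorial on the positive realization problem,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.
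\bibitem{lift} F. Chen, L. Lov\'asz and I. Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{ticer} B. N. Sheehan, ``TICER: Realizable reduction of extracted RC circuits,'' in \emph{Proc. IEEE/ACM ICCAD}, 1999.
\bibitem{durfee} D. Durfee, Y. Gao, G. Goranci and R. Peng, ``Fully dynamic spectral vertex sparsifiers and applications,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{guyan} R. J. Guyan, ``Reduction of stiffness and mass matrices,'' \emph{AIAA J.}, vol. 3, 1965.
\bibitem{bollobas} B. Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol. 9, 1988.
\bibitem{hoory} S. Hoory, N. Linial and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, 2006.
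\bibitem{alon} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\end{thebibliography}

\end{document}
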